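\documentclass{amsart}
\usepackage{amsmath, amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\gp}{\mathrm{gp}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Worst-case error of the geometric programming bound]
{Worst-case error of the geometric programming bound for polynomials of large degree in a fixed number of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

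\begin{abstract}
Let $d$ be even, let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$, and consider the product of the hyperellipsoids $\sum_{i\in I_j}(x_i/N_i)^d\le 1$. Ghasemi and Marshall use geometric programming to bound a polynomial of degree at most $d$ from below on this set, and they compare their bound with Lasserre's bound of degree $d$ by means of a relative error $R$. We prove that, for fixed $n$ and $d\to\infty$, the worst value of $R$ is $\gamma_{n+1}^{\,d+o(d)}$ for every partition, where
\[
\gamma_\nu=\exp\Big(\frac{2\nu}{\pi}\int_0^{\pi/(2\nu)}\log(2\cos\theta)\,d\theta\Big).
\]
The base stays the same if the constraints are given multipliers which are sums of nonnegative circuit polynomials of unrestricted degree. If one compares instead with Lasserre's bound of degree $t$, the base is $1+\sqrt2$ for $t\ge 2d-2$, and it is strictly smaller for $t\le(2-\epsilon)d$, $\epsilon>0$ fixed. The main step is a formula for Siciak's homogeneous extremal function of an arbitrary centrally symmetric convex body in $\R^\nu$, which extends Baran's formula for $\nu=2$.
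\end{abstract}

\maketitle

\section{Introduction}

Let $d\ge2$ be an even integer, let $N_1,\dots,N_n$ be positive real numbers, let $I_1,\dots,I_m$ be a partition of $\{1,\dots,n\}$, and put
\[
g_j:=1-\sum_{i\in I_j}\Big(\frac{x_i}{N_i}\Big)^d,\qquad
K_{\g}:=\{\x\in\R^n: g_1(\x)\ge0,\dots,g_m(\x)\ge0\}.
\]
For $f\in\R[\x]=\R[x_1,\dots,x_n]$ with $\deg f\le d$, write $f_{*,\g}$ for the minimum of $f$ on $K_{\g}$. For an integer $t\ge d$, Lasserre's lower bound $f^{(t)}_{\sos,\g}$ \cite{Las} is the supremum of the numbers $r$ such that
\begin{equation}\label{rep}
f-r=\sigma_0g_0+\sigma_1g_1+\dots+\sigma_mg_m,
\end{equation}
where $g_0:=1$, each $\sigma_j$ is a sum of squares, and $\deg(\sigma_jg_j)\le t$.

In \cite{GM}, continuing \cite{GLM} and \cite{GM2}, Ghasemi and Marshall obtain a lower bound $s(f,\g)\le f^{(d)}_{\sos,\g}$ from a single geometric program. The size of this program is governed by $n$ and the number of terms of $f$, so the method is especially attractive when $d$ is large. The example in their introduction has $n=3$ and $d=40$. To measure what is lost, they use the relative error
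\[
R=\frac{-s(-f,\g)-s(f,\g)}{-(-f)^{(d)}_{\sos,\g}-f^{(d)}_{\sos,\g}}.
\]
For random $f$ with $d\le8$, the averages of $R$ in \cite[Table 3]{GM} lie between $1$ and $12$. For large $d$ the denominator is out of reach numerically, and one would like to know how much room for improvement there is.

In the present paper we answer this question, up to a factor $e^{o(d)}$, for the worst $f$ in a fixed number of variables. Define
\begin{equation}\label{gamma}
\gamma_\nu:=\exp\Big(\frac{2\nu}{\pi}\int_0^{\pi/(2\nu)}\log(2\cos\theta)\,d\theta\Big),\qquad \nu=1,2,\dots.
\end{equation}
These numbers increase to $2$. If $G$ denotes Catalan's constant, then
\[
\gamma_1=1,\qquad \gamma_2=e^{2G/\pi}=1.791\ldots,\qquad \gamma_3=1.908\ldots,\qquad \gamma_4=1.948\ldots.
\]
We show that, for each $n$ and each partition,
\[
\lim_{d\to\infty}\Big(\sup_f R\Big)^{1/d}=\gamma_{n+1};
\]
see Theorem \ref{main}. The limit does not change if $s(f,\g)$ is replaced by the best bound obtainable from (\ref{rep}) with $\sigma_j$ of unrestricted degree which are sums of binomial squares or of nonnegative circuit polynomials \cite{IW}. Theorem \ref{higher} deals with $f^{(t)}_{\sos,\g}$ in place of $f^{(d)}_{\sos,\g}$. For $t\ge2d-2$ the limit is $1+\sqrt2$, just as it is for $f_{*,\g}$, and for $t\le(2-\epsilon)d$, $\epsilon>0$ fixed, the upper limit is strictly smaller.

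Bounds based on geometric programming are compared with sums of squares experimentally in \cite{SW}; see also \cite{APS} for other sparse relaxations. See \cite{Gh} for lower bounds on linear relaxations over the sphere, and \cite{BGH} for the behaviour of sums of squares bounds as $t\to\infty$.

The work closest to ours concerns the complex values of real polynomials. It is classical that a polynomial of degree $d$ which is bounded by $1$ on $[-1,1]^n$ is bounded by $(1+\sqrt2)^d$ on the unit polydisc, and that Chebyshev polynomials give this base; see \cite{Kl}. This accounts for the comparison with $f_{*,\g}$. For real forms the bound is $2^{d-1}$ \cite{Vi}, \cite{MST}, and the base $2$ is optimal if the number of variables may grow with $d$ \cite{CJM}. Lower estimates for the coefficients of binary forms are given in \cite{JMM}. We need the exact base for forms in $\nu$ variables, and this requires Siciak's homogeneous extremal function \cite{Si1} of the cube. That function is known for the Euclidean ball \cite{Si2}, and Baran \cite{Ba} found it for the unit ball of any norm on $\R^2$. Theorem \ref{extremal} gives it for any norm on $\R^\nu$. As far as we know this is new for $\nu\ge3$. The passage from bounded forms to sums of squares uses a theorem of Scheiderer \cite{Sch}.

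\section{the bound $s(f,\g)$ and the coefficients of $f$}

We begin with some notation. A monomial $\x^\alpha$, or its exponent $\alpha$, is called \emph{even} if every $\alpha_i$ is even. Let $\cC$ be the convex cone of all $\sigma=\sum\sigma_\alpha\x^\alpha\in\R[\x]$ such that
\[
\sum_{\alpha\text{ even}}\sigma_\alpha\x^\alpha\ \ge\sum_{\alpha\text{ not even}}|\sigma_\alpha\x^\alpha|\qquad\text{for all }\x\in K_{\g}.
\]
The elements of $\cC$ are nonnegative on $K_{\g}$. Since $K_{\g}$ is invariant under changes of sign of the coordinates, $\cC$ contains every polynomial which is nonnegative on $K_{\g}$ and has at most one monomial that is not even. In particular it contains the binomial squares and the nonnegative circuit polynomials. Taking absolute values in this way is the device used in \cite{MCW} to pass from polynomials to signomials. Let $f_{\cC,\g}$ be the supremum of the numbers $r$ for which (\ref{rep}) holds with $\sigma_0,\dots,\sigma_m\in\cC$, of any degree.

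The substitution $x_i\mapsto N_ix_i$ changes none of the bounds considered here. In the program of \cite[Theorem 3.1]{GM} it only multiplies the unknowns $z_{\alpha,i}$ by $N_i^d$. \emph{From now on $N_1=\dots=N_n=1$.}

Write $\ii=\sqrt{-1}$, $\T=\{\zeta\in\C:|\zeta|=1\}$ and $|\x|_\infty=\max_i|x_i|$. Let $\|p\|_1$ be the sum of the absolute values of the coefficients of $p$, and set
\[
D:=\binom{n+d}{n},\qquad \eta:=(2n)^{-1/d}.
\]
Then $g_j(\x)\ge\frac12$ for all $j$ whenever $|\x|_\infty\le\eta$. For fixed $n$, both $\eta$ and $D^{1/d}$ tend to $1$ as $d\to\infty$. By Parseval's identity and the Cauchy--Schwarz inequality, a polynomial $p$ in $\nu$ variables with at most $D$ terms satisfies
\begin{equation}\label{torus}
\max_{\T^\nu}|p|\le\|p\|_1\le D^{1/2}\max_{\T^\nu}|p|.
\end{equation}

\begin{thm}\label{coeff}
Suppose $\deg f\le d$.

(1) $f(0)-\|f-f(0)\|_1\le s(f,\g)\le f_{\cC,\g}\le f_{*,\g}$.

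(2) If $f$ has no even monomial, then $f_{\cC,\g}\le-\frac{1}{6n}\|f\|_1$.
\end{thm}

Part (2) is a quantitative version of the known failure of Putinar's theorem for circuit polynomials; see \cite{DKW}.

\begin{proof}
(1) The first inequality is contained in \cite[Theorem 4.1(1)]{GM} for the partition into singletons, and passing to a coarser partition does not decrease $s(f,\g)$, by \cite[Remark 4.3(1)]{GM}. By definition, $s(f,\g)$ is a supremum of numbers $r$ for which (\ref{rep}) holds with $\sigma_1,\dots,\sigma_m$ nonnegative constants and $\sigma_0$ a sum of binomial squares \cite[Theorem 2.1 and Section 3]{GM}. This gives the second inequality, and the third is clear.

(2) Define a linear functional $L$ on $\R[\x]$ by
\[
L(\x^\alpha)=\begin{cases}\eta^{|\alpha|}&\text{if $\alpha$ is even},\\[2pt]
-\frac13\operatorname{sgn}(f_\alpha)\,\eta^{|\alpha|}&\text{otherwise},\end{cases}
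\]
where $|\alpha|=\sum_i\alpha_i$ and $\operatorname{sgn}0=0$. The monomials of $g_j$ are even. At the point $(\eta,\dots,\eta)\in K_{\g}$ the value of $g_j$ is at least $\frac12$, and the absolute values of its terms add up to at most $\frac32$. So, for $\sigma\in\cC$ and $0\le j\le m$,
\[
L(\sigma g_j)\ge\frac12\sum_{\alpha\text{ even}}\sigma_\alpha\eta^{|\alpha|}-\frac13\cdot\frac32\sum_{\alpha\text{ not even}}|\sigma_\alpha|\eta^{|\alpha|}\ge0.
\]
Applying $L$ to (\ref{rep}) gives $r\le L(f)\le-\frac13\eta^d\|f\|_1=-\frac1{6n}\|f\|_1$.
\end{proof}

Each lower bound, applied to $f$ and to $-f$, encloses the range of $f$ in an interval. The lengths of these intervals are
\begin{align*}
W_{\gp}(f)&:=-s(-f,\g)-s(f,\g), & W^{(t)}(f)&:=-(-f)^{(t)}_{\sos,\g}-f^{(t)}_{\sos,\g},\\
W_{\cC}(f)&:=-(-f)_{\cC,\g}-f_{\cC,\g}, & W^{(\infty)}(f)&:=-(-f)_{*,\g}-f_{*,\g}.
\end{align*}
For nonconstant $f$ we have $W_{\gp}(f)\ge W^{(d)}(f)\ge W^{(t)}(f)\ge W^{(\infty)}(f)>0$. For $d\le t\le\infty$ define
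\[
R(d,t):=\sup_f\frac{W_{\gp}(f)}{W^{(t)}(f)},\qquad R_{\cC}(d,t):=\sup_f\frac{W_{\cC}(f)}{W^{(t)}(f)},
\]
where $f$ runs through the nonconstant polynomials of degree at most $d$. Thus $R(d,d)$ is the worst value of $R$. Theorem \ref{coeff} gives
\begin{gather}
W_{\cC}(f)\le W_{\gp}(f)\le2\|f-f(0)\|_1,\label{upper}\\
W_{\cC}(f)\ge\tfrac1{3n}\|f\|_1\quad\text{if $f$ has no even monomial.}\label{lower}
\end{gather}
In particular $R_{\cC}(d,t)\le R(d,t)$, so it will be enough to estimate $R(d,t)$ from above and $R_{\cC}(d,t)$ from below.

\section{forms bounded on a convex body}

Let $\varphi$ be a norm on $\R^\nu$. The \emph{homogeneous extremal function} of its unit ball is
\[
\Psi(\z):=\sup_P|P(\z)|^{1/\deg P},\qquad \z\in\C^\nu,
\]
where $P$ runs through the complex forms of positive degree which satisfy $|P(\x)|\le\varphi(\x)^{\deg P}$ for all $\x\in\R^\nu$.

\begin{thm}\label{extremal}
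For every norm $\varphi$ on $\R^\nu$ and every $\z\in\C^\nu$,
\[
\log\Psi(\z)=\frac1{2\pi}\int_0^{2\pi}\log\varphi\big(e^{\ii\theta}\z+e^{-\ii\theta}\overline{\z}\big)\,d\theta.
\]
\end{thm}

\begin{proof}
Denote the right side by $V(\z)$, and write $\x(\theta)=e^{\ii\theta}\z+e^{-\ii\theta}\overline{\z}\in\R^\nu$. The inequality $\log\Psi\le V$ comes from restricting $P$ to this ellipse, a standard step; compare \cite{MST}. Indeed, $q(\zeta):=P(\z+\zeta^2\overline{\z})$ is a polynomial with $q(0)=P(\z)$ and $|q(e^{-\ii\theta})|=|P(\x(\theta))|$. Since $\log|q|$ is subharmonic, $\log|P(\z)|\le(\deg P)V(\z)$.

For the reverse inequality we first make $\varphi$ smooth. If two norms agree up to a factor $1+\epsilon$, then so do the corresponding functions $\Psi$, and so do the corresponding functions $e^V$. Every norm can be approximated in this sense by norms
\[
\Big(\sum_j\ell_j(\x)^{2k}\Big)^{1/(2k)}+\delta\Big(\sum_ix_i^2\Big)^{1/2},
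\]
where $\delta>0$ and the $\ell_j$ are finitely many linear forms spanning the dual space. So we may assume that
\begin{equation}\label{smooth}
\begin{gathered}
\text{$\varphi$ is $C^\infty$ on $\R^\nu\setminus\{0\}$, and its Hessian at each $\x\ne0$}\\
\text{is positive semidefinite with kernel $\R\x$.}
\end{gathered}
\end{equation}

We claim that $V$ is plurisubharmonic on $\C^\nu$. Assume this for the moment. The mean of $\log|2\cos\theta|$ is zero, so
\begin{equation}\label{realpoints}
V(\zeta\x)=\log\big(|\zeta|\varphi(\x)\big)\qquad(\zeta\in\C,\ \x\in\R^\nu).
\end{equation}
Hence $V\le0$ on the compact set $E:=\{\zeta\x:\zeta\in\T,\ \x\in\R^\nu,\ \varphi(\x)\le1\}$. The hull of a compact subset of $\C^\nu$ with respect to plurisubharmonic functions equals its hull with respect to entire functions \cite[Theorem 4.3.4]{Ho}, and so equals its polynomial hull. Thus, if $V(\z)>0$, there is a polynomial $p$ with $|p|\le1$ on $E$ and $|p(\z)|>1$. For large $j$ we have $|p(\z)|^j>j\deg p+1$, so some homogeneous component $P$ of $p^j$ satisfies $|P(\z)|>1$. As $E$ is invariant under $\T$, Cauchy's formula gives $|P|\le1$ on $E$. Therefore $P$ is not constant, and $\Psi(\z)>1$. Both $\Psi$ and $e^V$ are positively homogeneous of degree one, so $\Psi\ge e^V$.

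We turn to the claim. By Fatou's lemma $V$ is upper semicontinuous. It is therefore enough to check the submean inequality, in each complex line, on small circles about each point $\z$.

Suppose first that $\z=\zeta\x_0$ with $\zeta\in\C$, $\x_0\in\R^\nu$. Choose a real linear form $\ell$ with $|\ell|\le\varphi$ on $\R^\nu$ and $\ell(\x_0)=\varphi(\x_0)$. Replacing $\varphi$ by $|\ell|$ in the integral shows that $V\ge\log|\ell|$ on $\C^\nu$, and by (\ref{realpoints}) equality holds at $\z$. Since $\log|\ell|$ satisfies the submean inequality at $\z$, so does $V$.

The remaining points form the open set on which $\re\z$ and $\im\z$ are linearly independent. There $\x(\theta)$ never vanishes, $V$ is smooth, and
\[
\frac{\partial^2V}{\partial z_j\partial\overline z_k}(\z)=\frac1{2\pi}\int_0^{2\pi}\frac{\partial^2\log\varphi}{\partial x_j\partial x_k}(\x(\theta))\,d\theta.
\]
This matrix is real and symmetric, and the next lemma shows that it is positive semidefinite. The claim follows.
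\end{proof}

\begin{lemma}\label{hessian}
Let $\varphi$ be a norm satisfying (\ref{smooth}), and let $\x(\theta)=\mathbf p\cos\theta+\mathbf q\sin\theta$, where $\mathbf p,\mathbf q\in\R^\nu$ are linearly independent. Then the integral over $[0,2\pi]$ of the Hessian of $\log\varphi$ at $\x(\theta)$ is positive semidefinite.
\end{lemma}

\begin{proof}
A dot denotes the derivative in $\theta$. Let $H=H_\theta$ be the Hessian of $\varphi$ at $\x(\theta)$, viewed as a bilinear form. Put
\[
h(\theta):=\varphi(\x(\theta)),\qquad \psi_{\bw}(\theta):=\nabla\varphi(\x(\theta))\cdot\bw\quad(\bw\in\R^\nu).
\]
Fix $\bw$. We have to show that
\begin{equation}\label{wirt}
\int_0^{2\pi}\Big(\frac{H(\bw,\bw)}{h}-\frac{\psi_{\bw}^2}{h^2}\Big)\,d\theta\ge0.
\end{equation}
As in the classical proof of Wirtinger's inequality, we divide $\psi_{\bw}$ by a function for which equality holds.

Since $\nabla\varphi$ is odd, $\psi_{\bw}(\theta+\pi)=-\psi_{\bw}(\theta)$. So $\psi_{\bw}$ vanishes at some $\theta_0$, and also at $\theta_0+\pi$. Choose $\bv\ne0$ in the span of $\mathbf p,\mathbf q$ with $\psi_{\bv}(\theta_0)=0$, and write $\bv=a(\theta)\x(\theta)+b(\theta)\dot\x(\theta)$. Differentiating and using $\ddot\x=-\x$ gives $\dot a=b$ and $\dot b=-a$. Thus $b$ is a nonzero combination of $\cos\theta$ and $\sin\theta$, and it has two zeros modulo $2\pi$. Euler's relations $\nabla\varphi(\x)\cdot\x=\varphi(\x)$ and $H(\x,\cdot)=0$ give
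\begin{gather}
\psi_{\bv}=ah+b\dot h,\qquad \frac{d}{d\theta}\Big(\frac bh\Big)=-\frac{\psi_{\bv}}{h^2},\qquad \dot\psi_{\bv}=bH(\dot\x,\dot\x),\label{id1}\\
H(\bw,\bv)=b\dot\psi_{\bw},\qquad H(\bv,\bv)=b\dot\psi_{\bv}.\label{id2}
\end{gather}
By (\ref{smooth}), $H(\dot\x,\dot\x)>0$. So $\dot\psi_{\bv}$ has two zeros modulo $2\pi$, and by Rolle's theorem the only zeros of $\psi_{\bv}$ are $\theta_0$ and $\theta_0+\pi$. They are simple, because $\psi_{\bv}=ah\ne0$ where $b=0$. Consequently $r:=\psi_{\bw}/\psi_{\bv}$ extends to a smooth periodic function. By (\ref{id2}),
\begin{align*}
0\le H(\bw-r\bv,\bw-r\bv)&=H(\bw,\bw)-b\big(2r\dot\psi_{\bw}-r^2\dot\psi_{\bv}\big)\\
&=H(\bw,\bw)-b\,\frac{d}{d\theta}(r\psi_{\bw}).
\end{align*}
Divide by $h$ and integrate. Integration by parts and (\ref{id1}) give
\[
\int_0^{2\pi}\frac{H(\bw,\bw)}h\,d\theta\ge\int_0^{2\pi}\frac bh\,\frac{d}{d\theta}(r\psi_{\bw})\,d\theta
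=\int_0^{2\pi}\frac{\psi_{\bv}\,r\psi_{\bw}}{h^2}\,d\theta=\int_0^{2\pi}\frac{\psi_{\bw}^2}{h^2}\,d\theta,
\]
which is (\ref{wirt}).
\end{proof}

We apply Theorem \ref{extremal} to the cube.

\begin{cor}\label{cube}
(1) Every complex form $P$ of degree $k$ in $\nu$ variables satisfies
\[
\max_{\T^\nu}|P|\le\gamma_\nu^k\max_{[-1,1]^\nu}|P|.
\]

(2) If $0<c<\gamma_\nu$, there is a complex form $P$, of some degree $k\ge1$, with
\[
\max_{\T^\nu}|P|>c^k\max_{[-1,1]^\nu}|P|.
\]
\end{cor}

\begin{proof}
Together the two assertions say that $\sup_{\T^\nu}\Psi=\gamma_\nu$ for the norm $|\cdot|_\infty$. If $z_j=e^{-\ii\theta_j}$, then
\[
\big|e^{\ii\theta}\z+e^{-\ii\theta}\overline\z\big|_\infty=2\cos\delta(\theta),
\]
where $\delta(\theta)\in[0,\frac\pi2]$ is the distance from $\theta$ to $\{\theta_1,\dots,\theta_\nu\}+\pi\mathbb Z$. For $0\le y\le\frac{\pi}{2\nu}$, the proportion of $\theta$ with $\delta(\theta)\le y$ is at most $2\nu y/\pi$, with equality if $\theta_j=\pi j/\nu$. Since $\log(2\cos y)$ is decreasing, the mean of $\log(2\cos\delta(\theta))$ is at most the mean of $\log(2\cos y)$ over $[0,\frac\pi{2\nu}]$, with equality for this choice of the $\theta_j$. The latter mean is $\log\gamma_\nu$.
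\end{proof}

Let $C_\nu(k)$ be the largest value of $\|F\|_1$ over the real forms $F$ of degree $k$ with $|F|\le1$ on $[-1,1]^\nu$. Then $C_\nu(k)^{1/k}\to\gamma_\nu$. This follows from (\ref{torus}) and Corollary \ref{cube}, using the real and imaginary parts of the forms $x_1^eP^r$ for the lower bound. For fixed $\nu$, all $\ell_p$ norms of the coefficients agree up to a factor polynomial in $k$. So $\gamma_\nu$ is also the exact growth rate of the real polynomial Bohnenblust--Hille constants in $\nu$ variables, which are studied in \cite{CJM} and \cite{JMM}.

\section{the relative error for $t$ close to $d$}

In this section and the next, $n$ and the partition are fixed unless we say otherwise, $d$ tends to infinity through even integers, and $t$ may depend on $d$.

\begin{thm}\label{main}
(1) For every even $d\ge2$ and every integer $t\ge d$,
\[
R(d,t)\le(4n+2)\,D^{1/2}\,(2/\eta)^{t-d}\,\gamma_{n+1}^{\,t}.
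\]

(2) If $1<c<\gamma_{n+1}$ and $d$ is sufficiently large, there is a polynomial $f$ of degree at most $d$ such that, for both signs,
\[
(\pm f)^{(d)}_{\sos,\g}\ge-1\qquad\text{and}\qquad s(\pm f,\g)\le(\pm f)_{\cC,\g}\le-c^d.
\]

(3) If $t\ge d$ and $t/d\to1$, in particular if $t=d$, then $R(d,t)^{1/d}$ and $R_{\cC}(d,t)^{1/d}$ both tend to $\gamma_{n+1}$.

(4) Suppose $n\ge2$, and restrict the suprema defining $R(d,t)$ and $R_{\cC}(d,t)$ to forms of degree $d$. Then their $d$-th roots both tend to $\gamma_n$, for any choice of $t$ with $d\le t\le\infty$.
\end{thm}

The proof uses two lemmas. The first shows that the certificates behind $W^{(t)}(f)$ control $f$ on the whole of $\R^n$. For $y\ge0$ put
\[
\Gamma(y):=\operatorname{arccosh}\max\{1,y\}.
\]

\begin{lemma}\label{growth}
If $\deg f\le d\le t<\infty$, then for all $\x\in\R^n$,
\[
|f(\x)-f(0)|\le(2n+1)\,W^{(t)}(f)\,\max\{1,|\x|_\infty\}^d\,\exp\big((t-d)\,\Gamma(|\x|_\infty/\eta)\big).
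\]
\end{lemma}

\begin{proof}
Take representations $f-a=\sum_{j=0}^m\sigma_jg_j$ and $b-f=\sum_{j=0}^m\sigma_j'g_j$ as in the definition of Lasserre's bound. Set $w:=b-a$ and $\tau:=\sum_{j=1}^m(\sigma_j+\sigma_j')$, so that $\deg\tau\le t-d$. Adding the two representations shows that $0\le\tau(\x)\le2w$ for $|\x|_\infty\le\eta$. Chebyshev's inequality, applied on the line through $0$ and $\x$, then gives
\[
\tau(\x)\le2w\exp\big((t-d)\,\Gamma(|\x|_\infty/\eta)\big)\qquad(\x\in\R^n).
\]
Since $g_j(\x)\ge-n|\x|_\infty^d$, both $f(\x)-a$ and $b-f(\x)$ are at least $-n|\x|_\infty^d\tau(\x)$. Also $a\le f(0)\le b$. Hence $|f(\x)-f(0)|\le w+n|\x|_\infty^d\tau(\x)$. Now let $w$ decrease to $W^{(t)}(f)$.
\end{proof}

The second lemma provides the examples. Write $p\preceq q$ if $q-p$ is a sum of squares. We use the following two results.
\begin{itemize}
\item[(S)] If $u$ and $v$ are positive definite real forms of positive degree, then $u^av$ is a sum of squares for all large integers $a$ (Scheiderer \cite{Sch}).
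\item[(H)] If $|\alpha|=d$ is even, then $d\,\x^\alpha\preceq\sum_i\alpha_ix_i^d$, and hence $\x^\alpha\preceq\sum_ix_i^d$ (Hurwitz; see \cite{Re}).
\end{itemize}

\begin{lemma}\label{examples}
Let $\nu\ge2$ and $1<c<\gamma_\nu$. For every sufficiently large even $d$ there is a real form $F$ of degree $d$ in $\nu$ variables, with no even monomial, such that
\[
\pm F\preceq x_1^d+\dots+x_\nu^d\qquad\text{and}\qquad\|F\|_1\ge c^d.
\]
\end{lemma}

\begin{proof}
Fix $c_1$ with $c<c_1<\gamma_\nu$. By Corollary \ref{cube}(2), after scaling, there are a complex form $P$ of degree $k\ge1$ and a point $\z\in\T^\nu$ with $|P|<1$ on $[-1,1]^\nu$ and $|P(\z)|\ge c_1^k$. Replacing $P$ by a power, we may assume that $\nu^{1/(2k)}<c_1/c$.

Let $\overline P$ be the form with conjugate coefficients, and put $Q:=P\overline P$ and $u:=\sum_ix_i^{2k}$. Then $Q$ is a sum of two squares of real forms, and $u-Q$ is positive definite. By (S) there is $a\ge1$ such that $u^a(u-Q)$ is a sum of squares. For every $r\ge1$,
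\[
u^{a+r}-u^aQ^r=u^a(u-Q)\sum_{j=0}^{r-1}u^jQ^{r-1-j}
\]
is then a sum of squares, and so
\begin{equation}\label{telescope}
x_1^{2ka}Q^r\preceq u^aQ^r\preceq u^{a+r}.
\end{equation}
Note that $P$, $k$ and $a$ do not depend on $d$.

For large $d$ write $\frac d2-1=k(a+r)+e$ with $r\ge1$ and $0\le e<k$. Write $x_1^{ka+e}P^r=A+\ii B$, where $A$ and $B$ are real forms of degree $\frac d2-1$. By (\ref{telescope}), $A^2+B^2\preceq x_1^{2e}u^{a+r}$. One of $A,B$ has modulus at least $\frac12c_1^{kr}$ at $\z$, and we may suppose it is $A$. Then $\|A^2\|_1\ge\frac14c_1^{2kr}$.

For any monomial $\x^\alpha$, at least one of $x_1^2\x^\alpha$ and $x_1x_2\x^\alpha$ is not even. So one of the forms $x_1^2A^2$ and $x_1x_2A^2$, call it $F_0$, satisfies
\[
\|F_0-F_0^{\mathrm{ev}}\|_1\ge\tfrac18c_1^{2kr},
\]
where $F_0^{\mathrm{ev}}$ is the sum of the terms of $F_0$ with even exponent. Moreover,
\[
\pm F_0\preceq(x_1^2+x_2^2)A^2\preceq(x_1^2+x_2^2)\,x_1^{2e}u^{a+r}\preceq2\nu^{a+r}\sum_ix_i^d.
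\]
The last step is (H), applied to each of the $2\nu^{a+r}$ monomials of degree $d$ obtained by expanding the product. The form $F_0^{\mathrm{ev}}$ is the average of $F_0$ over all changes of sign of the variables, so $\pm F_0^{\mathrm{ev}}$ obeys the same bound. Hence
\[
F:=\frac{F_0-F_0^{\mathrm{ev}}}{4\nu^{a+r}}
\]
has no even monomial and satisfies $\pm F\preceq\sum_ix_i^d$. Finally $2kr\ge d-2k(a+1)$ and $a+r\le d/(2k)$, so
\[
\|F\|_1\ge\tfrac1{32}\,c_1^{-2k(a+1)}\big(c_1\nu^{-1/(2k)}\big)^d.
\]
This is at least $c^d$ for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Let $p:=f-f(0)$ and $P:=x_{n+1}^t\,p(\x/x_{n+1})$, a form of degree $t$ in $n+1$ variables with at most $D$ terms. Since $e^{\Gamma(y/\eta)}\le(2/\eta)\max\{1,y\}$, Lemma \ref{growth} gives
\[
|P|\le(2n+1)(2/\eta)^{t-d}\,W^{(t)}(f)\qquad\text{on }[-1,1]^{n+1}.
\]
By (\ref{upper}) and (\ref{torus}), $W_{\gp}(f)\le2\|P\|_1\le2D^{1/2}\max_{\T^{n+1}}|P|$. Now apply Corollary \ref{cube}(1).

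(2) Choose $c'$ with $c<c'<\gamma_{n+1}$, take $F$ from Lemma \ref{examples} for $\nu=n+1$ and $c'$, and set $f:=F(\x,1)/(m+1)$. The polynomials $\sigma_\pm:=1+\sum_{i=1}^nx_i^d\pm F(\x,1)$ are sums of squares of degree at most $d$, and
\[
(m+1)(1\pm f)=\sigma_\pm+g_1+\dots+g_m.
\]
So $(\pm f)^{(d)}_{\sos,\g}\ge-1$. Each monomial of $F$ has at least two odd exponents, because $d$ is even. So $f$ has no even monomial. By Theorem \ref{coeff},
\[
s(\pm f,\g)\le(\pm f)_{\cC,\g}\le-\frac{(c')^d}{6n(m+1)},
\]
and this is at most $-c^d$ for large $d$.

(3) By (2), $R_{\cC}(d,t)\ge R_{\cC}(d,d)\ge c^d$ for each $c\in(1,\gamma_{n+1})$ and all large $d$. Part (1) gives the matching upper limit.

(4) Let $f$ be a form of degree $d$. As $f(0)=0$, we have $|f|\le W^{(\infty)}(f)$ on $[-\eta,\eta]^n$, and so $|f|\le2nW^{(\infty)}(f)$ on $[-1,1]^n$. By (\ref{upper}), (\ref{torus}) and Corollary \ref{cube}(1),
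\[
W_{\gp}(f)\le4nD^{1/2}\gamma_n^d\,W^{(\infty)}(f)\le4nD^{1/2}\gamma_n^d\,W^{(t)}(f).
\]
For the lower bound take $F$ from Lemma \ref{examples} with $\nu=n$ and $1<c<\gamma_n$. Then $m\pm F-\sum_{j=1}^mg_j$ is a sum of squares, so $W^{(t)}(F)\le2m$. On the other hand $W_{\cC}(F)\ge c^d/(3n)$, by (\ref{lower}).
\end{proof}

\begin{exam}\label{explicit}
The base $\gamma_2$ is attained by explicit polynomials, of the kind introduced by Bernstein and Szeg\H{o} in weighted approximation. Let $\theta_j:=(2j-1)\pi/d$ and
\[
q(y):=\prod_{j=1}^{d/2}(y-e^{\ii\theta_j}),\qquad f(y):=\frac{q(y)^2-q(-y)^2}{2\ii}.
\]
The polynomial with conjugate coefficients is $\overline q(y)=\pm q(-y)$, and $q\overline q=1+y^d$. So $f$ is real and odd, $\deg f<d$, and $|f(y)|\le1+y^d$ on $\R$.

Regard $f$ as a polynomial in $x_1$, and take $I_j=\{j\}$, so that $K_{\g}=[-1,1]^n$. Then $2\pm f-g_1$ is a nonnegative polynomial in one variable, hence a sum of squares, and $W^{(d)}(f)\le4$. By \cite[Theorem 4.1(2)]{GM}, $s(\pm f,\g)=-\|f\|_1$.

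The function $\log(2+2\sin\theta)=2\log\big(2\cos(\frac\theta2-\frac\pi4)\big)$ is concave on $[0,\pi]$ and has mean $2\log\gamma_2$. The $\theta_j$ are the midpoints of $d/2$ equal parts of this interval. Hence
\[
|q(-\ii)|^2=\prod_{j=1}^{d/2}(2+2\sin\theta_j)\ge\gamma_2^d.
\]
Since $|q(\ii)q(-\ii)|\le2$, we get $\|f\|_1\ge|f(\ii)|\ge\frac12\gamma_2^d-1$. So this $f$ has
\[
R\ge\tfrac14\gamma_2^d-\tfrac12.
\]
For $d=40$ the right side exceeds $3\cdot10^9$.
\end{exam}

\section{the relative error for larger $t$}

By Theorem \ref{main}(4), raising $t$ has no effect on the base for forms. For general polynomials it does have an effect.

\begin{thm}\label{higher}
(1) If $2d-2\le t\le\infty$, then $R(d,t)^{1/d}$ and $R_{\cC}(d,t)^{1/d}$ both tend to $1+\sqrt2$.

(2) If $0\le\lambda<1$ is fixed and $d\le t\le(1+\lambda)d$, then $\limsup R(d,t)^{1/d}<1+\sqrt2$.
\end{thm}

\begin{proof}
Both upper bounds use the complex ellipses familiar from the theory of extremal functions of convex sets; see \cite{Kl}. For $\z\in\T^n$ and $\beta>0$ put
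\[
\bu:=\frac{\re\z}{\cosh\beta}+\ii\,\frac{\im\z}{\sinh\beta},\qquad \x(\zeta):=\tfrac12\big(\zeta^{-1}\bu+\zeta\overline{\bu}\big).
\]
Then $\x(e^{-\beta})=\z$. For $\zeta\in\T$ the point $\x(\zeta)$ is real, and $|x_j(\zeta)|\le|u_j|\le1/\sinh\beta$. Let $\omega_\beta$ be the Poisson measure on $\T$ for the point $e^{-\beta}$. If $\deg p\le d$, then $\zeta^dp(\x(\zeta))$ is a polynomial in $\zeta$, and therefore
\begin{equation}\label{poisson}
\log|p(\z)|\le\beta d+\int_{\T}\log|p(\x(\zeta))|\,d\omega_\beta(\zeta).
\end{equation}
Let $\beta_0:=\log(1+\sqrt2)$, so that $\sinh\beta_0=1$ and $\cosh\beta_0=\sqrt2$.

(1) Take $p=f-f(0)$ and $\sinh\beta=1/\eta$. Then $\x(\zeta)\in K_{\g}$ for $\zeta\in\T$, and (\ref{poisson}) gives $|p(\z)|\le e^{\beta d}W^{(\infty)}(f)$. By (\ref{upper}) and (\ref{torus}), $R(d,t)\le2D^{1/2}e^{\beta d}$. Here $\beta\to\beta_0$ as $d\to\infty$.

For the lower bound let $f:=T_{d-1}(x_1)$, where $T_{d-1}$ is the Chebyshev polynomial. It is odd, and
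\[
\|f\|_1\ge|T_{d-1}(\ii)|=\tfrac12\big((\sqrt2+1)^{d-1}-(\sqrt2-1)^{d-1}\big).
\]
We have $1+f=(1+x_1)U(x_1)^2$, where $U(\cos\theta)=\cos\frac{(d-1)\theta}2/\cos\frac\theta2$ defines a polynomial of degree $\frac d2-1$. If $1\in I_j$, then
\[
d\,(1+x_1)=g_j+\sum_{i\in I_j\setminus\{1\}}x_i^d+\big(x_1^d+dx_1+d-1\big).
\]
The expression in parentheses on the right is nonnegative on $\R$, so it is a sum of squares. Hence $f^{(2d-2)}_{\sos,\g}\ge-1$. Replacing $x_1$ by $-x_1$ gives the same for $-f$. So $W^{(t)}(f)\le2$, and (\ref{lower}) gives $R_{\cC}(d,t)\ge\|f\|_1/(6n)$.

(2) Put $\chi(y):=\log\max\{1,y\}+\lambda\Gamma(y)$. This function is continuous and nondecreasing, and it vanishes on $[0,1]$. Since $\Gamma(y)/\log y\to\infty$ as $y$ decreases to $1$, there is $y_0\in(1,2)$ such that $\chi<\Gamma$ on $(1,y_0]$.

Let $p:=(f-f(0))/W^{(t)}(f)$. By Lemma \ref{growth} and the uniform continuity of $\Gamma$,
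\[
\tfrac1d\log|p(\x)|\le\chi(|\x|_\infty)+\epsilon_d\qquad\text{for }|\x|_\infty\le2,
\]
where $\epsilon_d\to0$ and $\epsilon_d$ does not depend on $f$. So, if $\sinh\beta\ge1/y_0$, then (\ref{poisson}) gives
\begin{equation}\label{J}
\tfrac1d\log|p(\z)|\le J_\beta(\z)+\epsilon_d,\qquad J_\beta(\z):=\beta+\int_{\T}\chi(|\x(\zeta)|_\infty)\,d\omega_\beta(\zeta).
\end{equation}
The function $J_\beta$ is continuous on $\T^n$ and does not depend on $d$.

We claim that for each $\z\in\T^n$ there is such a $\beta$ with $J_\beta(\z)<\beta_0$. For $\beta=\beta_0$ we have $|u_j|<1$ unless $z_j=\pm\ii$. Choose $\beta<\beta_0$ so close to $\beta_0$ that these strict inequalities persist and $\sinh\beta\ge1/y_0$. If $z_j=\pm\ii$, then $x_j(\zeta)=\pm y(\zeta)$, where
\[
y(\zeta):=\frac{\ii(\zeta^{-1}-\zeta)}{2\sinh\beta}.
\]
Thus $\chi(|\x(\zeta)|_\infty)\le\chi(|y(\zeta)|)$ on $\T$. Also $|y|\le y_0$ on $\T$, and $|y|>1$ on an arc. Therefore
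\[
J_\beta(\z)<\beta+\int_{\T}\Gamma(|y(\zeta)|)\,d\omega_\beta(\zeta).
\]
For real $y$, $\Gamma(|y|)$ equals the Green function $\mathcal G(y)=\log|y+\sqrt{y^2-1}|$ of $\C\setminus[-1,1]$ with pole at infinity. The map $\zeta\mapsto y(\zeta)$ sends the punctured unit disc onto the complement of $[-1/\sinh\beta,1/\sinh\beta]$, an interval containing $[-1,1]$. So $\mathcal G(y(\zeta))+\log|\zeta|$ extends to a function which is harmonic in the unit disc and continuous on its closure. Since $y(e^{-\beta})=\ii$, the last integral equals $\mathcal G(\ii)-\beta=\beta_0-\beta$. This proves the claim.

By compactness of $\T^n$ there are $\delta>0$ and finitely many values of $\beta$ such that, at each $\z\in\T^n$, one of them gives $J_\beta(\z)\le\beta_0-\delta$. By (\ref{J}), (\ref{upper}) and (\ref{torus}),
\[
R(d,t)\le2D^{1/2}e^{(\beta_0-\delta+\epsilon_d)d}.\qedhere
\]
\end{proof}

\begin{rem} \

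(1) The subexponential factor in $R(d,d)$ is not determined here. For $n=1$, Theorem \ref{main}(1) and Example \ref{explicit} give
\[
\tfrac14\gamma_2^d-\tfrac12\le R(d,d)\le6\sqrt{d+1}\,\gamma_2^d.
\]
For $n\ge2$ the polynomials in Theorem \ref{main}(2) are not explicit, and we do not claim that they are sparse.

(2) The averages in \cite{GM} suggest that $s(f,\g)$ performs best for a single hyperellipsoid. By Theorem \ref{main}(3), for fixed $n$ the partition affects the worst case by at most a factor $e^{o(d)}$.

(3) If $n$ grows with $d$ in such a way that $n\to\infty$ and $n=o(d)$, then $R(d,d)^{1/d}\to2$ for any choice of partitions. The upper bound follows from Theorem \ref{main}(1), since $D=e^{o(d)}$. For the lower bound, fix $\nu$ and use the form of Lemma \ref{examples} as in the proof of Theorem \ref{main}(2), with only $\nu-1$ of the variables. This gives $R(d,d)\ge c^d/(6n(m+1))$ for $1<c<\gamma_\nu$ and large $d$. Then let $\nu\to\infty$.

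(4) The statements about $\cC$ concern representations (\ref{rep}) with the given constraints. They do not cover the convergent hierarchy of \cite{DIW}, which adds linear constraints and uses products of constraints.
\end{rem}

\end{document}
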